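# A SHORT PROOF OF BONNANS' CHARACTERIZATION OF PRIMAL SUPERLINEAR CONVERGENCE FOR NEWTON TYPE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convergent primal-dual sequence computed by a Newton type method for an optimality system. Assuming linear independence of the active gradients and the weak second-order sufficient condition, Bonnans showed that the primal sequence converges superlinearly if and only if a projection of the Hessian error along the step is negligible with respect to the step. We prove this by taking two scalar products with the equation of the step. With Hoffman's bound, the same computation gives the version of Fernández, Izmailov and Solodov, which projects onto the critical cone and needs no constraint qualification. A separate short argument gives Bonnans' sufficient condition at a semi-stable solution, without linear independence. It also gives his theorem on local quadratic convergence under Lipschitz second derivatives, a unique multiplier and second-order sufficiency.

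**Key words:** Variational inequalities, successive quadratic programming, Dennis–Moré condition, superlinear convergence.

**AMS subject classification:** Primary 90C30, secondary 90C55, 65K05.

## 1. Introduction

Dennis and Moré [5] characterized the superlinear convergence of quasi-Newton methods for equations by the size of the Jacobian error along the step. For equality constrained optimization, Boggs, Tolle and Wang [1] found that only the tangential part of this error matters for the primal variables. Stoer and Tapia [12] gave a short derivation of that result.

Bonnans [2, Theorems 5.2 and 6.2] treated inequality constraints without strict complementarity. The tangent space is then replaced by a cone that moves with the iterate. This characterization, which [2] presents as its main point, is our subject. Its original proof introduces multipliers for the projection onto the cone, normalizes the primal error, the dual error and the projection, and examines the signs of their limit points.

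Fernández, Izmailov and Solodov [7, Theorem 4.1] later showed that no constraint qualification is needed if one projects onto the fixed critical cone. They first prove an error bound for the nonlinear optimality system in terms of a projected residual [7, Theorem 2.3], and then estimate this residual along the iterates. Sarabi [11] follows the same plan for composite problems. Wu, Wang and Hu [13, Section 4.1] give a concise two-sided version for perturbed subproblems, taking the error bound from [7].

The proof given here needs neither the normalized limits nor the error bound. We move the new primal error by a negligible amount so that it lies exactly in the cone and is exactly orthogonal to the multiplier term in the equation of the step. The scalar product of that equation with the corrected error gives sufficiency. Its scalar product with the projection gives necessity.

The ingredients are classical. The necessity argument uses the same sign property as [2, 7, 13]. A scalar product with a limiting critical direction occurs in [2]. Replacing an almost critical direction by a critical one is customary in the theory of second-order conditions (see [3]). Our contribution is to make this replacement at each iteration, after which no further machinery is needed.

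Section 2 rewrites the step and Section 3 proves the characterization, for both choices of cone. Section 4, which is independent of Section 3, proves the remaining assertion of [2, Theorem 5.2], a sufficient condition under semi-stability. Section 5 deals with nonlinear programming and includes a direct proof of the quadratic convergence theorem [2, Theorem 6.1]. We do not revisit the results of [2] on general variational inequalities or on quasi-Newton updates. The only outside results used are Farkas' lemma, the resulting multiplier rule for linear constraints and, for Theorem 3.2 alone, Hoffman's bound.

## 2. Newton type steps for structured variational inequalities

Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$, let $g:\mathbb R^n\to\mathbb R^p$ be $C^2$, and split $\{1,\dots,p\}$ into inequality indices $I$ and equality indices $J$. We write $s\in N(\lambda)$ when
$$s_J=0,\qquad s_I\le0,\qquad \lambda_I\ge 0,\qquad \lambda_is_i=0\quad\forall i\in I.$$
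Fix a solution $(\bar x,\bar\lambda)$ of
$$F(x)+g'(x)^*\lambda=0,\qquad g(x)\in N(\lambda). \tag{2.1}$$
Put $H(x,\lambda):=F'(x)+\sum_i\lambda_i\nabla^2g_i(x)$ and $\bar H:=H(\bar x,\bar\lambda)$. This matrix need not be symmetric. Define two index sets and the critical cone by
$$I^0:=\{i\in I;\ g_i(\bar x)=0=\bar\lambda_i\},\qquad I^*:=J\cup\{i\in I;\ \bar\lambda_i>0\},$$
$$C:=\{v;\ g'_{I^*}(\bar x)v=0,\ g'_{I^0}(\bar x)v\le0\}.$$
The following hypotheses are in force only when they are mentioned:
$$\langle \bar Hv,v\rangle>0\quad\text{for all } v\in C\setminus\{0\}, \tag{2.2}$$
$$\text{the gradients }\nabla g_i(\bar x),\ i\in I^*\cup I^0,\text{ are linearly independent.} \tag{2.3}$$

**Algorithm 1.** Given $(x^k,\lambda^k)$, select any $n\times n$ matrix $M^k$, find $(d^k,\lambda^{k+1})$ such that
$$F(x^k)+M^kd^k+g'(x^k)^*\lambda^{k+1}=0,\qquad s^k:=g(x^k)+g'(x^k)d^k\in N(\lambda^{k+1}), \tag{2.4}$$
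and set $x^{k+1}:=x^k+d^k$.

In Sections 2–4, $(x^k,\lambda^k)$ is computed by Algorithm 1 and converges to $(\bar x,\bar\lambda)$, and $k$ is large. We set
$$e^k:=x^k-\bar x,\qquad \mu^k:=\lambda^{k+1}-\bar\lambda,\qquad w^k:=(\bar H-M^k)d^k.$$
Superlinear convergence of $\{x^k\}$ means $e^{k+1}=o(e^k)$.

If $g_i(\bar x)<0$, then $s_i^k<0$, so $\lambda_i^{k+1}=0=\bar\lambda_i$. We therefore delete such constraints and assume $g(\bar x)=0$. Write $A:=g'(\bar x)$, $A_k:=g'(x^k)$, and
$$K:=\{s;\ s_{I^*}=0,\ s_{I^0}\le0\},\qquad K^\circ:=\{\mu;\ \mu_{I^0}\ge0\},$$
$$\Gamma:=\{(s,\mu)\in K\times K^\circ;\ \mu_is_i=0\ \ \forall i\}.$$
Then $C=\{v;\ Av\in K\}$, and $\langle\mu,s\rangle\le0$ on $K\times K^\circ$. For small $\mu$ we have $\bar\lambda_i+\mu_i>0$ for all $i\in I\cap I^*$, and hence
$$s\in N(\bar\lambda+\mu)\iff(s,\mu)\in\Gamma. \tag{2.5}$$
(This is the simplest case of Robinson's reduction lemma; see [6, Lemma 2E.4].)

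Substitute the expansions $F(x^k)+A_k^*\bar\lambda=\bar He^k+o(e^k)$ and $g(x^k)=A_ke^k+o(e^k)$ in (2.4). Since $e^k+d^k=e^{k+1}$, the step takes the form
$$w^k=\bar He^{k+1}+A_k^*\mu^k+o(e^k), \tag{2.6}$$
$$s^k=A_ke^{k+1}+o(e^k),\qquad (s^k,\mu^k)\in\Gamma. \tag{2.7}$$

Finally, recall that the orthogonal projection $h$ of a vector $w$ onto a closed convex cone $E$ satisfies
$$\langle w,h\rangle=\|h\|^2,\qquad \langle w,v\rangle\le\langle h,v\rangle\quad\forall v\in E. \tag{2.8}$$

## 3. Characterization of superlinear convergence

We keep the name given in [2] to the cone
$$E_2^k:=\{v;\ g'_{I^*}(x^k)v=0,\ g'_{I^0}(x^k)v\le0\}=\{v;\ A_kv\in K\}.$$

**THEOREM 3.1.** *Let $(x^k,\lambda^k)$, computed by Algorithm 1, converge to $(\bar x,\bar\lambda)$, and let $h^k$ be the projection of $w^k$ onto $E_2^k$.*

*(i) If $\{x^k\}$ converges superlinearly, then $h^k=o(d^k)$.*

*(ii) If (2.2) and (2.3) hold and $h^k=o(d^k)$, then $\{x^k\}$ converges superlinearly.*

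*Proof.* (i) Take the scalar product of (2.6) with $h^k$. Since $A_kh^k\in K$, the term $\langle\mu^k,A_kh^k\rangle$ is nonpositive, and (2.8) gives
$$\|h^k\|\le\|\bar H\|\,\|e^{k+1}\|+o(e^k). \tag{3.1}$$
If $e^{k+1}=o(e^k)$, then $h^k=o(e^k)$ and $\|e^k\|\le2\|d^k\|$. This proves (i).

(ii) By (2.2) we can choose $\gamma>0$ such that $\langle\bar Hv,v\rangle>\gamma$ for all unit vectors of $C$. The unit vectors with $\langle\bar Hv,v\rangle\le\gamma$ form a compact set, on which $\operatorname{dist}(Av,K)$ is bounded away from zero. Hence, for every matrix $B$ close to $A$,
$$Bv\in K\ \Longrightarrow\ \langle\bar Hv,v\rangle\ge\gamma\|v\|^2. \tag{3.2}$$

By (2.3), the right inverses $R_k:=A_k^*(A_kA_k^*)^{-1}$ exist and are bounded. Put
$$v^k:=e^{k+1}+R_k(s^k-A_ke^{k+1}).$$
Then $A_kv^k=s^k$, so (2.7) gives
$$v^k=e^{k+1}+o(e^k),\qquad A_kv^k\in K,\qquad\langle\mu^k,A_kv^k\rangle=0. \tag{3.3}$$
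Take the scalar product of (2.6) with $v^k$. The multiplier term vanishes, and (2.8), (3.2) yield
$$\|h^k\|\,\|v^k\|\ \ge\ \langle w^k,v^k\rangle\ =\ \langle\bar Hv^k+o(e^k),v^k\rangle\ \ge\ \gamma\|v^k\|^2-o(e^k)\|v^k\|.$$
Thus $\gamma\|v^k\|\le\|h^k\|+o(e^k)$, that is,
$$\gamma\|e^{k+1}\|\le\|h^k\|+o(e^k). \tag{3.4}$$
If $h^k=o(d^k)$, we obtain $e^{k+1}=o(\|e^k\|+\|e^{k+1}\|)$, and so $e^{k+1}=o(e^k)$. □

**REMARK 3.1.** If $F'$ and $g''$ are locally Lipschitz, the remainders in (2.6), (2.7), (3.1) and (3.4) are $O(\|e^k\|^2)$. Under (2.2) and (2.3), $\{x^k\}$ then converges quadratically if and only if $h^k=O(\|d^k\|^2)$.

**REMARK 3.2.** Hypothesis (2.3) cannot simply be omitted from (ii). Take $F(x)=x$ in $\mathbb R^2$, the equality constraints $x_2=0$ and $x_2+x_1^2=0$, and $(\bar x,\bar\lambda)=0$, so that (2.2) holds. With $M^k$ twice the identity, $x^k=(2^{-k},0)$ and $\lambda^k=0$ satisfy (2.4). Here $E_2^k=\{0\}$ and $h^k=0$, but the convergence is only linear.

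For the fixed cone $C$ the hypothesis can be omitted, as was discovered in [7]. We only have to replace the right inverse by Hoffman's bound [8]: for each matrix $D$ there is $\kappa$ such that
$$\operatorname{dist}(e,\{v;\ Dv\le0\})\le\kappa\|\max(De,0)\|\quad\text{for all }e.$$

**THEOREM 3.2.** *Let $(x^k,\lambda^k)$, computed by Algorithm 1, converge to $(\bar x,\bar\lambda)$, and assume (2.2). Then $\{x^k\}$ converges superlinearly if and only if the projection of $w^k$ onto $C$ is $o(d^k)$.*

*Proof.* We have $A_k-A=O(e^k)$, while $\mu^k\to0$ and $e^{k+1}\to0$. Hence (2.6) and (2.7) hold with $A$ in place of $A_k$. In particular, $e^{k+1}$ satisfies up to $o(e^k)$ the linear relations defining the cone
$$\{v;\ Av\in K,\ (Av)_i=0\text{ whenever }s_i^k=0\}.$$
There are finitely many such cones, so Hoffman's bound provides $v^k=e^{k+1}+o(e^k)$ in this one. As $\mu_i^k=0$ whenever $s_i^k\ne0$, (3.3) also holds with $A$ in place of $A_k$. The two scalar products in the proof of Theorem 3.1 now apply unchanged. □

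## 4. A sufficient condition under semi-stability

We now drop (2.2) and (2.3). Pairs $z=(x,\lambda)$ are given the norm $\|x\|+\|\lambda\|$, and $\bar z:=(\bar x,\bar\lambda)$.

**DEFINITION 4.1** (Bonnans [2]). *The solution $\bar z$ is semi-stable if there is a constant $c_0$ such that $\|z-\bar z\|\le c_0\|(\delta_1,\delta_2)\|$ whenever $z$ is close enough to $\bar z$ and*
$$F(x)+g'(x)^*\lambda=\delta_1,\qquad g(x)+\delta_2\in N(\lambda).$$

Deleting the inactive constraints preserves this property, as one sees by extending $\lambda$ and $\delta_2$ by zeros. Semi-stability implies that
$$\bar Hy+A^*\zeta=0,\quad(Ay,\zeta)\in\Gamma\quad\Longrightarrow\quad(y,\zeta)=0. \tag{4.1}$$
Indeed, for such $(y,\zeta)$ and small $t>0$, (2.5) gives $tAy\in N(\bar\lambda+t\zeta)$. Thus $\bar z+t(y,\zeta)$ solves the perturbed system with $(\delta_1,\delta_2)=o(t)$, which forces $(y,\zeta)=0$.

The next lemma is a homogeneous instance of the known stability of strong metric subregularity under perturbations (compare [2, Proposition 5.1] and [4]).

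**LEMMA 4.1.** *Assume (4.1). There is $c>0$ such that, for all matrices $(G,B)$ close to $(\bar H,A)$, all $y\in\mathbb R^n$ and all $(s,\zeta)\in\Gamma$,*
$$\|y\|+\|\zeta\|\le c\,\big(\|Gy+B^*\zeta\|+\|By-s\|\big). \tag{4.2}$$

*Proof.* Since $\Gamma$ is a closed cone, we may restrict $(y,s,\zeta)$ to the compact set where $\|y\|+\|s\|+\|\zeta\|=1$. For $(G,B)=(\bar H,A)$, the sum in parentheses does not vanish on this set, by (4.1). It therefore has a positive lower bound there, uniformly for nearby $(G,B)$. □

The cone used in [2] for this case is
$$E_1^k:=\{v;\ g'_{I^*}(x^k)v=0,\ \ g_i'(x^k)v\ge0\text{ for all }i\in I^0\text{ with }s_i^k=0\}.$$

**THEOREM 4.1.** *Let $(x^k,\lambda^k)$, computed by Algorithm 1, converge to a semi-stable solution $(\bar x,\bar\lambda)$, and let $h^k$ be the projection of $w^k$ onto $E_1^k$. If $h^k=o(d^k)$, then $\{x^k\}$ converges superlinearly.*

*Proof.* By (2.8), $\langle h^k-w^k,v\rangle\ge0$ for all $v\in E_1^k$. Farkas' lemma gives $h^k-w^k=A_k^*\eta^k$ with $(s^k,\eta^k)\in\Gamma$. As in [2], we absorb $\eta^k$ in the multiplier. The vector $\zeta^k:=\mu^k+\eta^k$ satisfies $(s^k,\zeta^k)\in\Gamma$, and (2.6) becomes
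$$\bar He^{k+1}+A_k^*\zeta^k=h^k+o(e^k).$$
With (2.7) and (4.2) we get $\|e^{k+1}\|\le c\|h^k\|+o(e^k)=o(\|e^k\|+\|e^{k+1}\|)$. Hence $e^{k+1}=o(e^k)$. □

**REMARK 4.1.** Theorems 3.1 and 4.1 together contain every assertion of [2, Theorem 5.2]. That theorem assumes both semi-stability and (2.3) throughout. Here Theorem 3.1(i) uses neither, and Theorem 4.1 does not use (2.3).

## 5. Application to nonlinear programming

Let $f$ and $g$ be $C^2$, and consider
$$\min f(x);\qquad g_I(x)\le0,\quad g_J(x)=0. \tag{5.1}$$
For $F=\nabla f$, (2.1) is the optimality system of (5.1), and (2.2) is the weak second-order sufficient condition. Theorem 3.1 becomes [2, Theorem 6.2]:

**THEOREM 5.1.** *Let $\bar x$ be a local solution of (5.1) with multiplier $\bar\lambda$, satisfying (2.2) and (2.3). Let $(x^k,\lambda^k)$, computed by Algorithm 1, converge to $(\bar x,\bar\lambda)$, and let $P^k$ be the projection onto $E_2^k$. Then*
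$$x^{k+1}-\bar x=o(x^k-\bar x)\iff P^k[(\bar H-M^k)d^k]=o(d^k).$$

We end with [2, Theorem 6.1], in which the existence and convergence of the iterates are part of the conclusion. Existence is obtained in [2] from Robinson's perturbation theory [10], and the extension in [9] also relies on a stability theorem. Here it follows from (3.2) and (4.2), by the familiar device of treating the constraints in $I^*$ as equalities.

**THEOREM 5.2.** *Let $f$ and $g$ have locally Lipschitz second derivatives. Let $\bar x$ be a local solution of (5.1) with a unique multiplier $\bar\lambda$, and assume (2.2). There is $\varepsilon>0$ with the following property. If $\|z^0-\bar z\|<\varepsilon$, Algorithm 1 with $M^k=H(x^k,\lambda^k)$ can at each step choose $z^{k+1}$ with $\|z^{k+1}-z^k\|<2\varepsilon$, and every sequence so chosen converges quadratically to $\bar z$.*

*Proof.* a) *Condition (4.1) holds.* If $\bar Hy+A^*\zeta=0$ and $(Ay,\zeta)\in\Gamma$, then $y\in C$ and $\langle\bar Hy,y\rangle=0$, so $y=0$. Then $\bar\lambda+t\zeta$ is a multiplier for small $t>0$, so $\zeta=0$.

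b) *Estimate of a step.* Consider a step from $z=(x,\lambda)$ to $z^+=\bar z+(y,\zeta)$, both in a small fixed neighbourhood $U$ of $\bar z$. Put $\rho:=\|z-\bar z\|$ and $G:=H(x,\lambda)$, a symmetric matrix equal to $\bar H+O(\rho)$. The linearized inactive constraints are strictly satisfied and only require that their new multipliers vanish. Keeping $G$ as it is, we delete them as before, and put $B:=g'(x)$. By (2.5), the step is equivalent to
$$Gy+B^*\zeta+a=0,\qquad(By+b,\zeta)\in\Gamma, \tag{5.2}$$
where
$$a:=\nabla f(x)+B^*\bar\lambda-G(x-\bar x)=O(\rho^2),\qquad b:=g(x)-B(x-\bar x)=O(\rho^2).$$
By Lemma 4.1 there is $L$ such that, for small $\rho$, every solution of (5.2) satisfies $\|y\|+\|\zeta\|\le L\rho^2$. In particular, every solution gives a point $z^+\in U$.

c) *Existence of a step.* System (5.2) is the optimality system of
$$\min_y\ \langle a,y\rangle+\tfrac12\langle Gy,y\rangle;\qquad By+b\in K. \tag{5.3}$$
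Let $\rho$ be small. If (5.3) were infeasible, Farkas' lemma would give a nonzero $\zeta\in K^\circ$ with $B^*\zeta=0$. This contradicts (4.2) with $y=0$ and $s=0$.

If a minimizing sequence were unbounded, a limit of its directions would be a unit vector $v$ with $Bv\in K$ and $\langle Gv,v\rangle\le0$. This contradicts (3.2) once $\|G-\bar H\|<\gamma$. So (5.3) has a solution. Its constraints being linear, a multiplier exists, and (5.2) is solvable.

d) *Conclusion.* Choose $\varepsilon$ such that b) and c) apply for $\rho<\varepsilon$, $L\varepsilon\le1/2$, and $U$ contains the ball of radius $3\varepsilon$ about $\bar z$. If $\|z^k-\bar z\|<\varepsilon$, then b) and c) provide a step of length less than $2\varepsilon$. Any step of length less than $2\varepsilon$ ends in $U$, and hence
$$\|z^{k+1}-\bar z\|\le L\|z^k-\bar z\|^2\le\tfrac12\|z^k-\bar z\|.$$
The theorem follows by induction. □

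## REFERENCES

[1] Boggs PT, Tolle JW, Wang P (1982) On the local convergence of quasi-Newton methods for constrained optimization. SIAM J Control Optim 20: 161–171

[2] Bonnans JF (1994) Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl Math Optim 29: 161–186

[3] Bonnans JF, Shapiro A (2000) Perturbation analysis of optimization problems. Springer, New York

[4] Cibulka R, Dontchev AL, Kruger AY (2017) Strong metric subregularity of mappings in variational analysis and optimization. arXiv:1701.02078

[5] Dennis JE, Moré JJ (1974) A characterization of superlinear convergence and its application to quasi-Newton methods. Math Comp 28: 549–560

[6] Dontchev AL, Rockafellar RT (2014) Implicit functions and solution mappings (2nd edition). Springer, New York

[7] Fernández D, Izmailov AF, Solodov MV (2010) Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization. SIAM J Optim 20: 3312–3334

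[8] Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. J Res Nat Bur Standards 49: 263–265

[9] Mohammadi A, Mordukhovich BS, Sarabi ME (2019) Stability of KKT systems and superlinear convergence of the SQP method under parabolic regularity. arXiv:1910.06894

[10] Robinson SM (1982) Generalized equations and their solutions, part II: Applications to nonlinear programming. Math Programming Study 19: 200–221

[11] Sarabi ME (2020) Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization. arXiv:2007.06187

[12] Stoer J, Tapia RA (1987) On the characterization of q-superlinear convergence of quasi-Newton methods for constrained optimization. Math Comp 49: 581–584

[13] Wu Y, Wang Y, Hu Y (2026) On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313
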